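# WHAT THE SECOND POINT COSTS IN THE TWO-POINT MODULUS-BASED MATRIX SPLITTING ITERATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract** The two-point modulus-based method for the linear complementarity problem is the classical method with the modulus evaluated one step late. We ask whether the parameter matrix $\Omega$ can always compensate for this delay, and show that it cannot. Convergence here means convergence for every right-hand side, uniformly on bounded sets of initial vectors. For the symmetric positive definite matrix $I+\mathbf 1\mathbf 1^{\mathrm T}$ of large order $n$ and every $\Omega$, the two-point Gauss–Seidel method either is not convergent or has worst-case convergence factor at least $1-e^{-c\sqrt n}$. The classical method attains $1-c'n^{-3}$. For a splitting $A=M-N$, the obstruction is the complex matrix $Z=A+M+iN$. The two-point method converges for all large $\Omega$ if $A$, $M$ and $Z$ are diagonally stable, and fails for all large scalar $\Omega$ if $Z$ has an eigenvalue with negative real part. This gives the exact AOR parameter domains, for large $\Omega$, on the classes of $H_+$-matrices and of symmetric positive definite matrices. Two examples show that each of the two methods can converge when no $\Omega$ makes the other converge.

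**Keywords** Linear complementarity problem, matrix splitting, delay, diagonal stability, convergence.

**MSC(2010)** 65F10, 90C33.

## 1. Introduction

Given $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(A,q)$ asks for a vector $z$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^{\mathrm T}(Az+q)=0 .$$

Its theory and applications are described in [5].

Building on the modulus method of van Bokhoven [4], Bai [1] introduced the modulus-based matrix splitting iteration. Wu and Li [14] proposed the two-sweep method, which takes the modulus from the last iterate but one. It was generalized by Ren et al. [11], Peng et al. [10], Li et al. [9], and Bashirizadeh and Hajarian [2]; see the review [7]. Fang, Gu and Qiao [6] call it the two-point modulus-based (TPMB) method. They give sufficient conditions for $P$-matrices. For $H_+$-matrices they identify the Gauss–Seidel splitting as quasi-optimal among the accelerated over-relaxation (AOR) splittings with parameters $0\le\beta\le\alpha\le1$.

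The conditions in [6, 14] come from bounding the error by absolute values or norms. Such bounds do not see the delay: they also prove convergence of the classical method. The resulting parameter ranges in [6] contain all large $\Omega$, and experiments suggest that the delay sometimes enlarges the convergence region [6, 14]. This raises a question that, to our knowledge, has not been studied:

*If the classical method works for a given splitting, can $\Omega$ be chosen so that the two-point method works too?*

We answer it as follows, with convergence understood as in Definition 2.1.

1. For large $\Omega$, the delay brings in one new matrix, $Z=A+M+iN$. Diagonal stability of $A$, $M$ and $Z$ suffices for convergence, and an eigenvalue condition on the same three matrices is necessary (Theorem 3.1).
2. The two-point AOR method converges for large $\Omega$ on all $H_+$-matrices exactly when $(\alpha-1)^2+2\beta^2\le2$. It does so on all symmetric positive definite matrices exactly when $\beta=0$ (Theorem 3.2).
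3. For $A=I+\mathbf 1\mathbf 1^{\mathrm T}$, the two-point Gauss–Seidel method is, for every $\Omega$, either not convergent or superpolynomially slower than the suitably tuned classical method (Theorem 3.3). This is the main result.
4. For a nonsymmetric positive definite matrix of order three, no $\Omega$ makes the two-point Gauss–Seidel method convergent, although the classical one converges for large $\Omega$. For another splitting, the roles are reversed (Section 4).

Our convergence proof uses the multiplier idea of absolute stability theory, due to Popov, O'Shea, Zames and Falb; see [13, 15], and [8] for its use in optimization. No theorem from that theory is needed.

Section 2 fixes the notation, Section 3 proves the theorems, Section 4 gives the examples, and Section 5 lists what remains open.

## 2. Preliminary

Throughout, $A=M-N$ is a real $P$-matrix, $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$ is positive, and $\Omega+M$ is nonsingular. The constant $\gamma$ of [1, 6] only rescales $x$, so we set $\gamma=1$. Both methods have the form

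$$(\Omega+M)x^{(k)}=Nx^{(k-1)}+(\Omega-A)|x^{(k-d)}|-q,\qquad z^{(k)}=|x^{(k)}|+x^{(k)}. \tag{2.1}$$

**Method 2.1** (classical method [1]). Iteration (2.1) with $d=1$.

**Method 2.2** (TPMB method [6, 14]). Iteration (2.1) with $d=2$.

The LCP has a unique solution $z^*$, and $x^*=\frac12(z^*-\Omega^{-1}(Az^*+q))$ is the fixed point of (2.1) [1]. Every vector equals $x^*$ for some $q$. We write $\|\cdot\|$ for the 2-norm and $\mathbf 1$ for the vector of ones.

**Definition 2.1.** Let $\varepsilon_k(q)$ be the supremum of $\|z^{(k)}-z^*\|$ over initial vectors with $\|x^{(j)}-x^*\|\le1$ for $0\le j<d$. The method is *convergent* if $\varepsilon_k(q)\to0$ for every $q$. Its *convergence factor* is

$$\varrho_d(\Omega)=\sup_q\ \limsup_{k\to\infty}\ \varepsilon_k(q)^{1/k}.$$

It is *convergent for large $\Omega$* if there is an $\omega_0$, depending on the splitting, such that it is convergent whenever $\Omega\ge\omega_0I$.

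By homogeneity, this is convergence uniformly on bounded sets of initial vectors. It is the kind of convergence that the error estimates in [1, 6, 14] provide.

A complex matrix $B$ is *positive definite* if $\operatorname{Re}u^*Bu>0$ for all $u\ne0$. It is *diagonally stable* if $HB$ is positive definite for some positive diagonal $H$. Every nonsingular $M$-matrix $G$ is diagonally stable [3, Chapter 6]. Hence so is every $B$ with

$$\operatorname{Re}b_{jj}\ge g_{jj},\qquad |b_{jl}|\le-g_{jl}\quad(j\ne l), \tag{2.2}$$

because $\operatorname{Re}u^*HBu\ge|u|^{\mathrm T}HG|u|$. This covers the $H_+$-matrices, and in particular the triangular matrices with positive diagonal.

For a sign matrix $S=\operatorname{diag}(s_1,\dots,s_n)$, $s_j=\pm1$, put

$$P_S(t)=t^d(\Omega+M)-t^{d-1}N-(\Omega-A)S,\qquad \chi_S(t)=\det P_S(t).$$

**Lemma 2.1.** *If the method is convergent, then the zeros of every $\chi_S$ satisfy $|t|\le1$, and the zeros of $\chi_I$ satisfy $|t|\le\varrho_d(\Omega)$.*

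**Proof.** Choose $q$ with $x^*=S\mathbf 1$. Let $P_S(t)u=0$ with $t\ne0$, and scale $u$ so that $s_lu_l=-1$ for some $l$. The vectors $x^{(k)}=x^*+\eta\operatorname{Re}(t^ku)$ satisfy (2.1) as long as the earlier ones lie in the orthant $Sx\ge0$. Note that $\operatorname{Re}t^k\ge|t|^k/2$ for infinitely many $k$.

Suppose $|t|>1$, and put $m_k=\max_{j\le k}\max_l\{-s_l\operatorname{Re}(t^ju_l)\}$. Fix $1<\theta<|t|$. Then $m_k\to\infty$, and $m_k>\theta m_{k-1}$ for infinitely many $k$. For such a $k$, take $\eta=1/m_{k-1}$. The iterates before $x^{(k)}$ lie in the orthant, while $s_lx_l^{(k)}<1-\theta$ for some $l$. Thus $\|z^{(k)}-z^*\|\ge2\min(1,\theta-1)$, and $\varepsilon_k(q)\not\to0$.

If $S=I$, $|t|\le1$ and $\eta$ is small, the iterates never leave the orthant. Then $z^{(k)}-z^*=2\eta\operatorname{Re}(t^ku)$, which gives the second assertion. □

**Remark 2.1.** If $\chi_S$ has a zero with $|t|>1$ and $\Omega-A$ is nonsingular, then for this $q$ we have $x^{(k)}\not\to x^*$ for almost all initial vectors of Method 2.2. Indeed, the map $(x^{(k-1)},x^{(k-2)})\mapsto(x^{(k)},x^{(k-1)})$ consists of finitely many invertible affine pieces, and an orbit tending to the fixed point must enter a fixed proper affine subspace.

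## 3. Main results

We begin with an estimate that involves only the $2d$-th roots of unity. The case $d=1$ is included as a benchmark.

**Lemma 3.1.** *There is an absolute constant $C_0$ with the following property. Let $d\in\{1,2\}$, $\|A\|,\|M\|\le\Lambda$ and $0<\mu\le1$. Let $H_0,\dots,H_d$ be diagonal with $O\le H_j\le I$, and put $H(\zeta)=H_0+\sum_{j=1}^d|1-\zeta^j|^2H_j$. Suppose that*

$$\operatorname{Re}\,u^*H(\zeta)(A+M-\zeta N)u\ge\mu\Lambda\|u\|^2\qquad(u\in\mathbb C^n,\ \zeta^{2d}=1). \tag{3.1}$$

*If $\omega_{\min}\ge C_0\Lambda/\mu^2$, then (2.1) is convergent and*

$$\varrho_d(\Omega)\le(1-1/\Gamma)^{1/(2d)},\qquad \Gamma=C_0\,\omega_{\max}/(\mu\Lambda).$$

**Proof.** Scale so that $\Lambda=1$, and write $\omega=\omega_{\min}\ge2$. Below, $C$ denotes absolute constants. Put

$$e_k=x^{(k)}-x^*,\qquad v_k=|x^{(k)}|-|x^*|,\qquad g_k=e_k-v_{k-d}.$$

Then $|v_k|\le|e_k|$, and for $k\ge d$,

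$$\Omega g_k=-Me_k+Ne_{k-1}-Av_{k-d}=-(A+M)e_k+Ne_{k-1}+Ag_k. \tag{3.2}$$

Fix $T\ge 2d$ with $T+1$ divisible by $2d$. Let $E=\sum_{k<d}\|e_k\|^2$ and $\Sigma=\sum_{k\le T}\|e_k\|^2$. The first equality in (3.2) gives

$$\sum_{k<2d}\|e_k\|^2\le CE,\qquad \sum_{k=d}^T\|g_k\|^2\le C\Sigma/\omega^2. \tag{3.3}$$

I) *The error is almost $2d$-periodic.* Let $X_k,Y_k$ be the positive and negative parts of $x^{(k)}$, and let $Y^*$ be the negative part of $x^*$. Put $w_k=(e_k-v_k)/2=Y^*-Y_k$. Then

$$g_k=X_k-X_{k-d}+w_k+w_{k-d}.$$

The quantity $\Phi_k=\langle Y^*,X_k\rangle+\frac12\|w_k\|^2$ satisfies $0\le\Phi_k\le\|e_k\|^2$. Since $\langle Y_k,X_k\rangle=0\le\langle Y_k,X_{k-d}\rangle$, we have

$$\langle w_k,g_k\rangle\ge\Phi_k-\Phi_{k-d}+\tfrac12\|w_k+w_{k-d}\|^2 .$$

Summing and using (3.3) gives $\sum_{k=d}^T\|w_k+w_{k-d}\|^2\le C(\Sigma/\omega+E)$. Moreover,

$$e_k-e_{k-2d}=g_k+g_{k-d}-2(w_{k-d}+w_{k-2d}).$$

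Therefore

$$\sum_{k=2d}^T\|e_k-e_{k-2d}\|^2\le C(\Sigma/\omega+E). \tag{3.4}$$

II) *An energy inequality.* Let $\Delta_0e_k=e_k$ and $\Delta_je_k=e_k-e_{k-j}$ for $j\ge1$, and likewise for other sequences. Then $|\Delta_jv_k|\le|\Delta_je_k|$. Define

$$V_k=\sum_{j=0}^d\langle\Delta_je_k,H_j\Omega\Delta_je_k\rangle,\qquad Q_k=\sum_{j=0}^d\langle\Delta_je_k,\,H_j[(A+M)\Delta_je_k-N\Delta_je_{k-1}]\rangle .$$

Apply $a^2-b^2\le2a(a-b)$ to the components of $\Delta_je_k$ and $\Delta_jv_{k-d}$, and then use (3.2). For $k\ge2d$ this gives

$$V_k-V_{k-d}\le-2Q_k+2\sum_{j=0}^d\langle\Delta_je_k,H_jA\Delta_jg_k\rangle .$$

Since $V_k\ge0$, summation and (3.3) yield

$$\sum_{k=2d}^TQ_k\le C\omega_{\max}E+C\Sigma/\omega. \tag{3.5}$$

III) *A lower bound for the same sum.* For a $2d$-periodic sequence $e_k=\sum_{\zeta^{2d}=1}\zeta^{-k}u_\zeta$, the sum of $Q_k$ over a period equals

$$2d\sum_\zeta\operatorname{Re}\,u_\zeta^*H(\zeta)(A+M-\zeta N)u_\zeta .$$

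By (3.1), this is at least $\mu$ times the sum of $\|e_k\|^2$ over the period.

Now cut the actual sequence into blocks $B_0,B_1,\dots$ of $2d$ consecutive errors. The sum of $Q_k$ over block $p\ge1$ is a quadratic form of norm at most $C$ in $(B_{p-1},B_p)$. Comparing with its value at $(B_p,B_p)$ shows that it is at least

$$\mu\|B_p\|^2-C\|B_p-B_{p-1}\|(\|B_p\|+\|B_{p-1}\|).$$

Sum over $p$, and use the Cauchy–Schwarz inequality and (3.3)–(3.5):

$$\mu\Sigma\le C\omega_{\max}E+C\Sigma/\sqrt\omega+C\sqrt{\Sigma E}.$$

For large $C_0$, the middle term is at most $\mu\Sigma/4$. The last term is at most $\mu\Sigma/4+CE/\mu$, and $1/\mu\le\omega_{\max}$. Hence $\Sigma\le\Gamma E$, independently of $T$.

Restarting at step $k$, the tails $\tau_k=\sum_{j\ge k}\|e_j\|^2$ satisfy $\tau_k\le\Gamma(\tau_k-\tau_{k+d})$. Thus $\tau_{k+d}\le(1-1/\Gamma)\tau_k$. As $\|z^{(k)}-z^*\|\le2\|e_k\|$, the lemma follows. □

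At $\zeta=1$ and $\zeta=-1$, the matrix $A+M-\zeta N$ equals $2A$ and $2M$. The second point adds the roots $\zeta=\mp i$, and with them

$$Z=A+M+iN$$

and its complex conjugate.

**Theorem 3.1.** *(i) If $A$ and $M$ are diagonally stable, Method 2.1 is convergent for large $\Omega$. If $Z$ is diagonally stable as well, so is Method 2.2. The three diagonal scalings may be different.*

*(ii) Let $\Omega_0$ be a positive diagonal matrix. If a principal submatrix of $\Omega_0^{-1}A$, $\Omega_0^{-1}M$ or $\Omega_0^{-1}Z$ has an eigenvalue with negative real part, then Method 2.2 with $\Omega=\omega\Omega_0$ fails to be convergent for every sufficiently large $\omega$.*

**Proof.** (i) Choose positive diagonal matrices making $H_AA$, $H_MM$ and $H_ZZ$ positive definite. Multiplying them by scalars, we may assume $H_A\le H_M\le H_Z\le I$. Put

$$H_0=H_A,\qquad H_1=\tfrac14(H_M-H_A),\qquad H_2=\tfrac18(2H_Z-H_A-H_M).$$

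Then $H(1)=H_A$, $H(-1)=H_M$ and $H(\pm i)=H_Z$, so Lemma 3.1 applies. For $d=1$, omit $H_Z$ and $H_2$.

(ii) Let $J$ be the index set of the submatrix. Let $\tau=1$, $-1$ or $i$, according as the matrix is $A$, $M$ or $Z$. Take $s_j=\tau^2$ for $j\in J$ and $s_j=-\tau^2$ otherwise, and put $t=\tau(1-\lambda/(2\omega))$.

In $\tau^{-2}\Omega_0^{-1}P_S(t)$, divide the rows outside $J$ by $2\omega$. As $\omega\to\infty$, these rows tend to rows of the identity. The determinant therefore tends to

$$\det\big([\Omega_0^{-1}(A+M-\bar\tau N)]_{JJ}-\lambda I\big),$$

locally uniformly in $\lambda$. By Hurwitz's theorem, for large $\omega$ the polynomial $\chi_S$ has a zero with $\operatorname{Re}\lambda<0$, and hence with $|t|>1$. Apply Lemma 2.1. □

**Remark 3.1.** (i) If $A$, $M$ and $Z$ are normal and have no eigenvalue on the imaginary axis, the two parts are complementary. Method 2.2 is then convergent for large $\Omega$ if and only if all three spectra lie in the right half-plane.

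(ii) If $A$ and $M$ are symmetric positive definite, the Hermitian part of $Z$ is $A+M$. So Method 2.2 is convergent for large $\Omega$, however large $N$ is. In [6, Theorem 3.2], $M$ must also be an $M$-matrix and satisfy $\||N|\|<\lambda_{\min}(M)$.

Next write $A=D-L-U$, where $D$ is diagonal and $L$, $U$ are strictly lower and upper triangular. The AOR splitting is

$$M=\frac1\alpha(D-\beta L),\qquad \alpha>0,\quad \beta\in R .$$

The choices $(\alpha,\beta)=(1,1)$ and $(1,0)$ give the Gauss–Seidel and Jacobi splittings. If $A$ is positive definite or an $H_+$-matrix, Theorem 3.1(i) shows that the classical AOR method is convergent for large $\Omega$, for all $\alpha>0$ and $\beta$. The two-point method behaves differently. Put

$$\rho_A=\rho(D^{-1}(|L|+|U|)),\qquad A_n=I+\mathbf 1\mathbf 1^{\mathrm T}\in R^{n\times n}.$$

**Theorem 3.2.** *Consider Method 2.2 with the AOR splitting, on matrices of all orders.*

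*(i) Let $0<\rho\le1$. The method is convergent for large $\Omega$ for every $H_+$-matrix with $\rho_A<\rho$ if and only if*

$$2\rho^2(\alpha^2+\beta^2)\le(1+\alpha)^2. \tag{3.6}$$

*(ii) It is convergent for large $\Omega$ for every symmetric positive definite matrix if and only if $\beta=0$.*

**Proof.** Put $m=1/\alpha$ and $b=\beta/\alpha$.

(i) We have

$$Z=(1+m+i(m-1))D-\ell L-(1-i)U,\qquad \ell=1+b+i(b-1).$$

Here $|\ell|=\sqrt{2(1+b^2)}\ge|1-i|$, and (3.6) says that $\rho|\ell|\le1+m$. If it holds, then $(1+m)D-|\ell|(|L|+|U|)$ is a nonsingular $M$-matrix. So $Z$ is diagonally stable by (2.2). Since $A$ and $M$ are $H_+$-matrices, Theorem 3.1(i) applies.

If (3.6) fails, choose $0<r<\rho$ with $r|\ell|>1+m$. Let $D=I$, let $L$ have all its entries on the first subdiagonal equal to $r$, and let $U$ have the entry $r$ in position $(1,n)$. All other entries of $L$ and $U$ are zero. Then $A$ is an $M$-matrix with $\rho_A=r$.

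The eigenvalues of $\ell L+(1-i)U$ are the $n$-th roots of $r^n\ell^{n-1}(1-i)$. For large $n$, one of them has real part greater than $1+m$. Then $Z$ has an eigenvalue with negative real part, and Theorem 3.1(ii) applies.

(ii) The case $\beta=0$ follows from Remark 3.1(ii). Let $b\ne0$ and $A=A_n$. Then $Z=(1+i)(M-iA)$. The matrix $M-iA$ has the entries $2m-2i$ on the diagonal, $b-i$ below it and $-i$ above it.

A matrix with constant entries $a$, $l$, $u$ in these positions, $l\ne u$, has determinant $[l(a-u)^n-u(a-l)^n]/(l-u)$. Hence the eigenvalues of $M-iA$ are

$$2m-i-\frac{b}{1-\xi},\qquad \xi^n=1+ib .$$

As $n\to\infty$, they accumulate at every point of the vertical line with real part $2m-b/2$. After multiplication by $1+i$, this line meets the open left half-plane. Apply Theorem 3.1(ii). □

**Remark 3.2.** For $\rho=1$, the domain (3.6) is the part of the ellipse $(\alpha-1)^2+2\beta^2\le2$ with $\alpha>0$. The Gauss–Seidel point lies on its boundary. For SOR ($\beta=\alpha$), Theorem 3.3 of [6] covers $\alpha\rho_A<1$ for all $\Omega\ge D$. For large $\Omega$, (3.6) extends this to $\alpha(2\rho_A-1)<1$, which is no restriction when $\rho_A\le1/2$.

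Theorem 3.2(ii) leaves open whether a small $\Omega$, or one with entries of very different sizes, rescues the Gauss–Seidel splitting. The next theorem treats all $\Omega$ at once.

**Theorem 3.3.** *There are constants $c,c'>0$ such that the following holds for $A=A_n$ and all sufficiently large $n$.*

*(i) For a suitable scalar $\Omega$, the classical Gauss–Seidel method and the two-point Jacobi method are convergent, with convergence factors at most $1-c'n^{-3}$.*

*(ii) For every positive diagonal $\Omega$, the two-point Gauss–Seidel method either is not convergent or satisfies*

$$\varrho_2(\Omega)\ge1-e^{-c\sqrt n}.$$

**Proof.** (i) In both cases, Lemma 3.1 applies with $\Lambda=n+1$, $\mu=1/\Lambda$, $H_0=I$ and the other $H_j$ equal to zero. For the Gauss–Seidel splitting, use $M+M^{\mathrm T}=A+2I$. Take $\Omega=C_0\Lambda^3I$.

(ii) Suppose the assertion is false for every $c>0$. Then, along a sequence $n\to\infty$, there are matrices $\Omega$ for which the method is convergent and

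$$\varrho_2(\Omega)\le1-\delta,\qquad 0<\delta\le\tfrac14,\qquad \log(1/\delta)=o(\sqrt n).$$

By Lemma 2.1, no $\chi_S$ vanishes in $|t|>1$, and $\chi_I$ does not vanish in $|t|>1-\delta$. We reach a contradiction in five steps.

I) *A scalar equation.* Define

$$a_j^\pm=(\omega_j+1)t^2\mp(\omega_j-1),\qquad b_j^\pm=a_j^\pm+t(t-1),\qquad R_j^\pm=a_j^\pm/b_j^\pm .$$

The triangle inequality gives

$$|a_j^\pm|,\ |b_j^\pm|\ge2\min(1,\omega_j)\qquad(|t|\ge1). \tag{3.7}$$

Given $S$, let $J=\{j:s_j=-1\}$, $T_0=1$ and $T_j=T_{j-1}R_j^{s_j}$. Put

$$f_J(t)=t^2+1-(t+1)T_n+2\sum_{j\in J}(T_j-T_{j-1}).$$

The $j$-th component of $P_S(t)u$ is

$$a_j^{s_j}u_j+t(t-1)\sum_{l\le j}u_l+\sum_{l=1}^n(t+s_l)u_l .$$

Let $t\ne0,1$, with all $b_j^{s_j}\ne0$, and take

$$u_j=\frac{T_j-T_{j-1}}{t(t-1)}=-\frac{T_{j-1}}{b_j^{s_j}} .$$

Then $u_1\ne0$ and $a_j^{s_j}u_j=-T_j$. Every component of $P_S(t)u$ equals $-f_J(t)/(t(t-1))$. So such a zero of $f_J$ is a zero of $\chi_S$. In particular, no $f_J$ has zeros or poles in $|t|>1$.

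II) *No $\omega_j$ is very large.* We have $P_I(1)=2A$ and $P_I'(1)=2\Omega+M+A$. Hence

$$\frac{2n}{\delta}\ge\frac{\chi_I'(1)}{\chi_I(1)}=\operatorname{tr}(A^{-1}\Omega)+\tfrac12\operatorname{tr}(A^{-1}(M+A))\ge\tfrac12\omega_{\max}.$$

Here we used $(A^{-1})_{jj}=n/(n+1)$, and that $A^{-1}$ is symmetric positive definite while $M+A$ is positive definite. Thus

$$\log(1+\omega_{\max})=o(\sqrt n). \tag{3.8}$$

III) *Few $\omega_j$ are small.* Take $J=\emptyset$ and $t=i$. Put $y_j=(1+i)/(2\omega_j)$. Then

$$G:=1/T_n(i)=\prod_j(1+y_j),\qquad f_\emptyset(i)=-(1+i)/G .$$

The zeros of $b_j^+$ are real or have modulus less than $1/\sqrt2$, so their distance from $i$ exceeds $1/4$. The function $f_\emptyset$ has at most $4n+2$ finite zeros and poles. By step I, each is $0$, $1$, a zero of some $b_j^+$, or a zero of $\chi_I$. Therefore $|f_\emptyset'(i)/f_\emptyset(i)|\le(4n+2)/\delta$.

On the other hand, $(a_j^+)'/a_j^+=-i-(1+i)y_j$ at $t=i$. Direct differentiation gives

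$$\frac{f_\emptyset'(i)}{f_\emptyset(i)}=-(1+i)\Big(G+\sum_jy_j\Big)+O(n).$$

Hence $|G+\sum_jy_j|\le Cn/\delta$.

Let $y$ be a $y_j$ of largest modulus, and write $G=(1+y)\tilde G$. If $|\tilde G|\ge2n$, then $|G|\ge2|\sum_jy_j|$, so $|G|\le Cn/\delta$.

If $|\tilde G|<2n$, all the other $y_j$ have modulus less than $2n$, and so $|y|\,|1+\tilde G|\le Cn^2/\delta$. The integrand of $\log(1+y_j)=\int_0^1y_j(1+sy_j)^{-1}ds$ has argument in $[0,\pi/4]$. This gives $0\le\arg(1+y_j)\le\log|1+y_j|$. Consequently $\operatorname{Re}\tilde G\ge0$ or $|\tilde G|\ge e^{\pi/2}>2$, and $|1+\tilde G|\ge1$ either way.

In both cases $|G|\le Cn^3/\delta$. Since $|1+y_j|^2\ge1+1/\omega_j$, we obtain

$$\sum_j\log(1+1/\omega_j)=o(\sqrt n). \tag{3.9}$$

IV) *Many $\omega_j$ are almost equal.* By (3.9), only $o(n)$ of the $\omega_j$ are below $\sqrt n$. By (3.8), the logarithms of the others lie in an interval of length $o(\sqrt n)$. Cut it into $\lfloor\sqrt n/2\rfloor$ equal parts. The pigeonhole principle gives a number $\omega\ge\sqrt n$ and a set $K\subset\{2,\dots,n\}$ of size $\nu=\lceil\sqrt n\rceil$ such that $\omega_j/\omega\to1$ uniformly for $j\in K$.

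From now on let

$$t=i(1+\lambda/\omega),\qquad \operatorname{Re}\lambda>0,$$

so that $|t|>1$. All estimates below are locally uniform in $\lambda$. For $j\in K$,

$$R_j^-\to R(\lambda)=\frac{2\lambda+2}{2\lambda+3+i},\qquad R_j^+\to1 .$$

Observe that $|R(1)|^2=16/26<1$, whereas $|R(1-3i)|^2=52/50>1$.

For every $j$,

$$\frac1{R_j^+}=1+\frac{t}{(t+1)(\omega_j+\xi)},\qquad \xi=\frac{t^2+1}{t^2-1}.$$

Here $\operatorname{Re}\xi>0$, $\xi\to0$ and $t/(t+1)\to(1+i)/2$. For large $n$, the last term has modulus at most $1/\omega_j$. It has positive real part if $\omega_j\ge1/4$, and modulus greater than $2$ otherwise. Therefore

$$(1+1/\omega_j)^{-1}\le|R_j^+|\le1. \tag{3.10}$$

By (3.9), any product of $R_j^+$ over distinct indices has modulus $e^{o(\nu)}$, that is, its log-modulus divided by $\nu$ tends to zero. By (3.7)–(3.9), the same is true of $\omega_1$, $a_1^\pm$ and $b_1^\pm$.

V) *Comparison of four sign patterns.* For $J\subset K\cup\{1\}$, the function $h_J=\nu^{-1}\log|f_J|$ is harmonic in $\operatorname{Re}\lambda>0$, by step I. By step IV,

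$$h_J\le\max(0,\log|R|)+o(1). \tag{3.11}$$

Let $l=\max K$ and $K'=K\setminus\{l\}$. By Harnack's principle, we may pass to a subsequence on which each of $h_K$, $h_{K\cup\{1\}}$, $h_{K'}$, $h_{K'\cup\{1\}}$ converges locally uniformly, either to a harmonic function or to $-\infty$.

Let $J=K$ or $K'$. Factoring $R_1^\pm$ out of $T_1,\dots,T_n$ gives, with the same function $B$ in both formulas,

$$f_J=t^2+1+R_1^+B,\qquad f_{J\cup\{1\}}=t^2+1+2(R_1^--1)+R_1^-B .$$

Eliminating $B$, we find

$$R_1^+f_{J\cup\{1\}}-R_1^-f_J=-\frac{4\omega_1t^3(t-1)}{b_1^+b_1^-}. \tag{3.12}$$

Both coefficients on the left, and the right side, have modulus $e^{o(\nu)}$. So at least one of $h_J$ and $h_{J\cup\{1\}}$ has a nonnegative limit at $\lambda=1$. By (3.11), that limit function is nonpositive near $\lambda=1$. The maximum principle makes it zero near $\lambda=1$, and by analyticity it is zero on the whole half-plane. Whichever of the two it is, (3.12) shows that $\lim h_J\le0$ everywhere. In particular,

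$$|f_K|+|f_{K'}|\le e^{o(\nu)}\qquad\text{at }\lambda=1-3i. \tag{3.13}$$

However, the patterns $K$ and $K'$ have the same $T_{l-1}$, and

$$f_K-f_{K'}=T_{l-1}\Big[2(R_l^--1)-(t+1)(R_l^--R_l^+)\prod_{j>l}R_j^+\Big].$$

By (3.10), the bracket has modulus at least $(2-\sqrt2)|R-1|-o(1)$. At $\lambda=1-3i$, step IV gives $|T_{l-1}|=(52/50)^{\nu/2}e^{o(\nu)}$. This contradicts (3.13). □

**Remark 3.3.** For $n\ge3$, $A_n$ is not an $H$-matrix, so Theorem 3.3 is consistent with [6, Theorem 3.4]. It shows that the preference for the Gauss–Seidel splitting found there does not extend to symmetric positive definite matrices. The second diagonal matrix of the general two-sweep method [11] does not help, since it can be removed by rescaling $x$.

## 4. Examples

The following examples are verified exactly, without numerical computation. Together they show that neither method dominates the other, even when $\Omega$ is chosen freely.

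**Example 4.1** (only the classical method converges). Take the Gauss–Seidel splitting of

$$A=\begin{pmatrix}5&7&2\\2&5&7\\7&2&5\end{pmatrix}.$$

The symmetric part of $A$ has the eigenvalues $14,\frac12,\frac12$. By Theorem 3.1(i), Method 2.1 is convergent for large $\Omega$. We show that Method 2.2 is convergent for no $\Omega$.

If a polynomial $\chi$ of degree $2n$ has all its zeros $t_l$ in the closed unit disc and $\chi(i)\ne0$, then

$$\operatorname{Re}\frac{i\chi'(i)}{\chi(i)}=\sum_l\operatorname{Re}\frac{i}{i-t_l}\ge n .$$

This observation goes back to Turán [12]. For $S=-I$ we have $P_S(i)=-Z$ and $iP_S'(i)=-(Z+2\Omega+N)$. So, whenever $Z$ is nonsingular, convergence of Method 2.2 requires

$$\operatorname{Re}\operatorname{tr}\big(Z^{-1}(2\Omega+N)\big)\ge0. \tag{4.1}$$

Now $Z=2(M-\theta N)$ with $\theta=(1-i)/2$. In our example,

$$p(\theta):=\det(M-\theta N)=125-202\theta+343\theta^2=24-\tfrac{141}2i,\qquad p'(\theta)=141-343i .$$

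All principal minors of order two of $M-\theta N$ equal $25-14\theta=18+7i$. Hence

$$2\operatorname{Re}\operatorname{tr}\big(Z^{-1}(2\Omega+N)\big)=\operatorname{Re}\frac{2(18+7i)\operatorname{tr}\Omega-p'(\theta)}{p(\theta)}=-\frac{246\operatorname{tr}\Omega+55131}{2|p(\theta)|^2}<0 .$$

Thus (4.1) fails for every $\Omega$.

**Example 4.2** (only the two-point method converges). Let

$$F=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad A=I+\sigma F,\qquad M=A^2,\qquad \sigma>1 .$$

The matrix $A$ is positive definite. For every $\Omega$ we have $\operatorname{tr}(\Omega^{-1}M)=(1-\sigma^2)\operatorname{tr}\Omega^{-1}<0$, so $\Omega^{-1}M$ has an eigenvalue $\lambda$ with negative real part. For $d=1$,

$$P_{-I}(t)=(t+1)\Omega+(t-1)M .$$

This matrix is singular at $t=(\lambda-1)/(\lambda+1)$, where $|t|>1$. So Method 2.1 is convergent for no $\Omega$.

For Method 2.2 take $\Omega=(1+\sigma^2)I$. Then $\Omega+M=2A$ and $N=A-\Omega=\sigma AF$. In the notation of Lemma 3.1,

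$$e_k=\tfrac\sigma2F(e_{k-1}-v_{k-2}).$$

Consider all sequences satisfying this recurrence for $k=2,3,4$, together with

$$|v_j|\le|e_j|\quad(j=0,1,2),\qquad |v_2-v_1|\le|e_2-e_1| .$$

Put $W_k=\|e_k\|^2+\frac12\|e_{k-1}\|^2$. In the limiting case $\sigma=1$,

$$W_{k-1}-W_k=\tfrac12\big(\|e_{k-2}\|^2-\|v_{k-2}\|^2\big)+\tfrac14\|e_{k-1}+v_{k-2}\|^2\ge0 .$$

If $W_4=W_1$, then $v_{k-2}=-e_{k-1}$, $|v_{k-2}|=|e_{k-2}|$ and $e_k=Fe_{k-1}$ for $k=2,3,4$. Write $e_1=(a,b)^{\mathrm T}$. The equality $|v_1|=|e_1|$ gives $|a|=|b|$. The inequality $|v_2-v_1|\le|e_2-e_1|$ gives $|a-b|=|a+b|$. Hence $e_1=0$, and then $e_0=0$.

So $W_4<1$ whenever $W_1=1$ and $\sigma=1$. The admissible data with $W_1=1$ and $1\le\sigma\le2$ form a compact set. Therefore there are $\sigma_0>1$ and $\kappa<1$ such that $W_4\le\kappa W_1$ for $1\le\sigma\le\sigma_0$. Applying this after each shift of the index gives $W_{k+3}\le\kappa W_k$, for every $q$. Thus Method 2.2 is convergent for $1<\sigma\le\sigma_0$.

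## 5. Concluding remarks

Delaying the modulus by one step changes the convergence theory of the modulus-based method. For large $\Omega$, the change is described by the matrix $A+M+iN$. For the Gauss–Seidel splitting of a positive definite matrix, the delay can rule out every $\Omega$. Even for a symmetric one, it can rule out every polynomial convergence rate. Example 4.2 shows that the delay can also help, which gives rigorous support to the numerical observation reported in [6, 14].

Three points remain open. For general splittings, there is a gap between the two parts of Theorem 3.1. We do not know whether some $\Omega$ makes the two-point Gauss–Seidel method convergent for each symmetric positive definite matrix. Finally, our proof gives no explicit value of $c$ in Theorem 3.3, and we do not know whether the exponent $\sqrt n$ is optimal.

## References

[1] Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl., 2010, 17(6), 917–933.

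[2] M. Bashirizadeh and M. Hajarian, *Two-step two-sweep modulus-based matrix splitting iteration method for linear complementarity problems*, Numer. Math. Theor. Meth. Appl., 2022, 15(3), 592–619.

[3] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[4] W. M. G. van Bokhoven, *Piecewise-Linear Modelling and Analysis*, Technische Hogeschool Eindhoven, 1981.

[5] R. W. Cottle, J. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[6] X. Fang, Z. Gu and Z. Qiao, *Convergence of the two-point modulus-based matrix splitting iteration method*, J. Appl. Anal. Comput., 2023, 13(5), 2504–2521.

[7] B. Kumar, A. K. S. Sengar and Deepmala, *Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review*, arXiv:2611.23948, 2026.

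[8] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 2016, 26(1), 57–95.

[9] D. Li, L. Wang and Y. Liu, *A relaxation accelerated two-sweep modulus-based matrix splitting iteration method for solving linear complementarity problems*, arXiv:2012.00214, 2020.

[10] X. Peng, M. Wang and W. Li, *A relaxation two-sweep modulus-based matrix splitting iteration method for linear complementarity problems*, East Asian J. Appl. Math., 2019, 9(1), 102–121.

[11] H. Ren, X. Wang, X. Tang and T. Wang, *The general two-sweep modulus-based matrix splitting iteration method for solving linear complementarity problems*, Comput. Math. Appl., 2019, 77, 1071–1081.

[12] P. Turán, *Über die Ableitung von Polynomen*, Compositio Math., 1939, 7, 89–95.

[13] J. C. Willems and R. W. Brockett, *Some new rearrangement inequalities having application in stability analysis*, IEEE Trans. Automat. Control, 1968, 13(5), 539–549.

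[14] S. Wu and C. Li, *Two-sweep modulus-based matrix splitting iteration methods for linear complementarity problems*, J. Comput. Appl. Math., 2016, 302, 327–339.

[15] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, 1968, 6(1), 89–108.
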